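\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\mathcal{G}}
\newcommand{\self}{\mathit{self}}
\newcommand{\nul}{\mathit{null}}
\newcommand{\Fut}{\mathrm{Fut}}
\newcommand{\tme}{\mathrm{time}}

\title{Verification of Toggle-Bounded One-Hop GSM Models:\\ Decidability without a Bound on Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Verification of Toggle-Bounded One-Hop GSM Models}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Verification of Guard-Stage-Milestone (GSM) models is known to be decidable when the number of coexisting artifact instances is bounded. Already an order with arbitrarily many items violates this assumption. We bound instead how often each instance changes its data, its references, and the status attributes that other instances read, and call this a \emph{toggle bound}. We consider \emph{one-hop} models: runs start from the empty snapshot, each step updates one instance, and sentries quantify existentially and universally over directly related instances. For one-hop models with a toggle bound given in unary, we prove that verification of linear-time lifecycle properties is \textsc{coNExpTime}-complete, for arbitrary schemas and densely ordered data. We also prove that soundness (every instance can always still complete) is decidable for these models, provided that references on cycles of the schema are immutable and that data values of different instances are not compared. Neither result bounds the number of instances, or the degree or treewidth of the graph they form. Reachability is undecidable without the toggle bound or with sentries that inspect siblings, and soundness is undecidable if data are compared across instances.
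\end{abstract}
\centerline{\small\textbf{Keywords:} artifact-centric systems, guard-stage-milestone, soundness, formal verification}

\section{Introduction}

An artifact-centric process is described by its business entities, such as orders, items and deliveries, and by their lifecycles. In the Guard-Stage-Milestone (GSM) notation \cite{DHV}, lifecycles are driven by conditions called \emph{sentries}. Many typical sentries concern related instances: an order is closed when all of its items have been delivered, and a delivery leaves when all of its items, which belong to different orders, have been packed. The number of instances is not known at design time. Errors such as circular waits arise from the way in which these instances are linked.

Solomakhin, Montali, Tessaris and De Masellis \cite{SMTD} showed that reachability is undecidable for GSM. Using the results of \cite{DCDS}, they also showed that a first-order $\mu$-calculus is decidable over \emph{state-bounded} models, whose snapshots have bounded size; see also \cite{BLP,CDMP}. They observe that their own running example, an order with a set of items, is not state-bounded, and they propose to fix a maximum number of instances. The verdict then concerns the truncated model, and in general it does not carry over to the original one. Later work admits unboundedly many instances or tuples at the price of restricting their interaction \cite{CMET,DLV,AAAMR,CGGMR,LMR}. The difficult case is the one above, where universal conditions range over unbounded many-to-many relationships.

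In this work we give a decidability criterion for this case. It is suggested by the \emph{toggle-once} principle of GSM, which lets a status attribute change at most once within a business step. We impose a similar discipline on the whole life of an instance: its data, its references and its publicly readable status attributes may change at most $K$ times. Its private stages may loop forever, and any number of instances may be created. The criterion holds, for example, when public milestones are never invalidated and data and references are written once.

We study this criterion for \emph{one-hop} models. These start from the empty snapshot, and each step updates one instance after inspecting the instances directly linked to it. We prove the following.
\begin{itemize}
\item Verification of linear-time lifecycle properties, including liveness under fairness assumptions, is \textsc{coNExpTime}-complete for $K$ in unary. The schema is arbitrary, and sentries may compare densely ordered data of linked instances (Theorem~\ref{thm:ltl}).
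\item Soundness, a branching-time property, is decidable if references on cycles of the schema are immutable and data of different instances are not compared (Theorem~\ref{thm:sound}). This covers a generic correctness requirement put forward in \cite{SMTD}, that an open stage can always still achieve one of its milestones.
\item The toggle bound, the one-hop restriction and, for soundness, the restriction on data cannot be dropped (Theorem~\ref{thm:undec}).
\end{itemize}

Section~2 defines the models and proves the undecidability results. Section~3 translates runs into families of local views. Sections~4 and~5 treat lifecycle properties and soundness. Section~6 discusses related work and limitations.

\section{GSM Modeling of Interacting Artifacts}

A model $\G$ has finitely many artifact types, each with finitely many attributes of three sorts.
\begin{itemize}
\item \emph{Boolean attributes} store the status of stages and milestones, the type of the last event, and other finite-valued information. Each is \emph{public} or \emph{private}.
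\item \emph{Data attributes} range over $\mathbb{Q}$.
\item \emph{Reference attributes} hold $\nul$ or the identifier of another instance of a given type. A reference declared \emph{immutable} keeps the value it receives at creation.
\end{itemize}
The \emph{schema} is the directed graph on types with one edge for each reference attribute. As in \cite{SMTD}, a nested tuple is treated as an instance that refers to its parent. Removal of an instance is represented by a public flag. The \emph{state} of an instance consists of its type and its attribute values, and its \emph{record} is the state without the private attributes. A \emph{snapshot} is a finite set of instances with their states.

A \emph{local formula} describes a step of one instance, from the state $\self$ to the state $\self'$. Its \emph{own atoms} are type tests, a flag $\mathit{new}$ marking the creation step, Boolean attributes, comparisons ($=$, $<$) among data attributes and rational constants, and equalities among reference attributes and $\nul$. The attributes here are those of $\self$ and $\self'$. A \emph{link atom} has the form $\self.f=y$, $\self'.f=y$ or $y.g=\self$. A \emph{probe} is a formula
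\[ \exists y{:}B.\,(\lambda\wedge\psi), \]
where $B$ is a type and $\lambda$ is a link atom. The formula $\psi$ is a Boolean combination of own atoms, link atoms, public Boolean attributes of $y$, tests $y.g=\nul$, and comparisons that may also use data attributes of $y$. A local formula is a Boolean combination of own atoms and probes. It can thus express the OCL operations \emph{exists} and \emph{forAll} along an association, in either direction.

A \emph{one-hop model} has, for each type $A$, a local formula $\tau_A$ describing the business steps (B-steps) of its instances. For a well-formed GSM lifecycle whose sentries are local formulae, $\tau_A$ states how the incoming event determines the new status attributes, as in the closed-form semantics of \cite{DHV}. We take $\tau_A$ as part of the input.

\begin{example}\label{ex}
We add deliveries to the order process of \cite{SMTD}. An item refers to an order and, from some time on, to a delivery. It can be created while its order is unpaid. An order can be paid if it has an item. An item of a paid order can be assigned to a delivery that has not left, and is then packed. A delivery leaves when all its items are packed, after which they can become delivered. A paid order is closed under the sentry
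$\neg\exists y{:}\mathit{Item}.\,(y.\mathit{order}=\self\wedge\neg y.\mathit{delivered})$.
Stages such as sending a reminder are private and can be repeated. The items can connect orders and deliveries in an arbitrary bipartite graph.
\end{example}

\subsection{Operational semantics}

In a \emph{step}, one instance $x$ of some type $A$ is created or moves to a new state, and all other instances are unchanged. The non-null references of $x$ must point to existing instances other than $x$, and $\tau_A$ must hold, with probes ranging over the other instances. At creation, $\self$ has default values. Whatever $\tau_A$ leaves open is chosen by the environment, as the payload of an event. An existing instance may also take an \emph{idle} step, which changes nothing and represents an ignored event.

A \emph{run} is a sequence of steps from the empty snapshot. It is \emph{complete} if it is infinite and each of its instances takes infinitely many steps, possibly idle ones. The \emph{life} of an instance is the sequence of its steps, each annotated with the truth values of all probes occurring in the model or in the property at hand.

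\begin{definition}
A step is a \emph{publication} if it creates an instance or changes its record. A \emph{$K$-run} is a run in which each instance publishes at most $K$ times. A model is \emph{$K$-toggle-bounded} if all its runs are $K$-runs.
\end{definition}

Example~\ref{ex} is $4$-toggle-bounded. We state our results for the $K$-runs of an arbitrary one-hop model. For a $K$-toggle-bounded model, they concern all runs.

A \emph{lifecycle property} is a Boolean combination of statements $\forall x.\varphi$, where $\varphi$ is an LTL formula whose atoms are local formulae. Such a statement holds in a complete run if the life of every instance satisfies $\varphi$. Since idle steps can be inserted anywhere, lifecycle properties express local invariants of all reachable snapshots. They also express liveness under assumptions on all instances, as in $(\forall x.\varphi_{\mathit{fair}})\rightarrow\forall x.\mathbf{F}\,\mathit{closed}$.

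Let $\beta$ be a condition on the type and the Boolean attributes of an instance, such as ``stage $s$ is not open''. An instance is \emph{doomed} in a finite $K$-run if no continuation to a $K$-run, including the empty continuation, leads it to a state satisfying $\beta$. Continuations may create new instances. The model is \emph{sound} for $\beta$ and $K$ if no finite $K$-run has a doomed instance.

\subsection{Undecidability beyond the restrictions}

\begin{theorem}\label{thm:undec}
The following problems are undecidable:
\begin{enumerate}
\item[(i)] reachability of a milestone in one-hop models, with no bound on publications;
\item[(ii)] reachability of a milestone in $6$-toggle-bounded models whose probes may also range over \emph{siblings}, that is, over the instances $y\neq\self$ with $y.f=\self'.f$;
\item[(iii)] soundness of $3$-toggle-bounded one-hop models with an acyclic schema, when probes may test data of different instances for equality.
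\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii) we simulate two-counter machines \cite{Minsky}.

(i) Cells refer to a controller and hold a public value in $\{0,1,2\}$, initially $0$. Counter $c$ is the number of the controller's cells with value $c$. To increment it, the controller points a reference at one of its cells with value $0$ and publishes the command ``become $c$''. Decrements are symmetric. A cell changes only when it is pointed at, and only as commanded. The controller proceeds when it sees the change. A zero test is a negated probe.

(ii) We may assume that each decrement is followed by a jump instruction. Workers refer to a hub, and their records are $\mathit{next}(j)$, $\mathit{run}(j)$, $\mathit{token}(c)$ or $\mathit{done}$. A worker without siblings may be created as $\mathit{run}(1)$. When a sibling is $\mathit{run}(i)$ and none is $\mathit{next}(\cdot)$, the successor $j$ of instruction $i$ may be announced. For a decrement of $c$, this is done by a $\mathit{token}(c)$ turning into $\mathit{next}(j)$. Otherwise a new worker $\mathit{next}(j)$ is created, and a zero test on $c$ requires that no sibling be $\mathit{token}(c)$. A worker $\mathit{run}(i)$ with a sibling $\mathit{next}(\cdot)$ becomes $\mathit{token}(c)$ if $i$ increments $c$, and $\mathit{done}$ otherwise. A worker $\mathit{next}(j)$ without a sibling $\mathit{run}(\cdot)$ becomes $\mathit{run}(j)$. The workers of each hub simulate the machine exactly, and each publishes at most six times.

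(iii) We reduce from the existence of a doubly periodic tiling \cite{GK}. A row refers to a table and holds a tile and three data values $(\mathit{key},h,v)$. Rows are created while their table is open and never change. A table may close. A closed table may finish, in a step that receives five values $a,\dots,e$, if it finds one of these defects:
\begin{itemize}
\item there is no row, or $a$ occurs as an $h$- or $v$-value but not as a key;
\item two rows with key $a$ differ in their tile, or in whether $h=b$, or in whether $v=b$;
\item there are rows $(a,b,c)$, $(b,\cdot,d)$ and $(c,e,\cdot)$ with $d\neq e$;
\item the tile of a row $(a,b,c)$ does not match horizontally that of a row with key $b$, or vertically that of a row with key $c$.
\end{itemize}
Each defect is a local formula. Let $\beta$ fail exactly for closed, unfinished tables. Such a table is doomed iff it describes a nonempty finite set with commuting maps $h,v$ and matching tiles. A periodic tiling gives such a set. Conversely, choose $N\geq1$ with $h^N$ and $v^N$ idempotent, and any element $a$. The tiles of the elements $h^{N+i}v^{N+j}(a)$, for $i,j\geq0$, form a tiling with period $N$ in both directions. \qed
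\end{proof}

\section{Translation into Systems of Stars}

We now describe a run by what each instance sees of it. Two instances are \emph{neighbours} in a run if one of them refers to the other at some time.

A \emph{star} consists of a centre $x$, a finite or infinite life of $x$, a set of neighbours, and a \emph{profile} for each neighbour $y$. The profile is a sequence interleaving the steps of $x$ with between $1$ and $K$ publications of $y$, the first of which creates $y$. Of each reference, it notes only whether it is null, points to the partner, or points elsewhere. We require the following.
\begin{enumerate}
\item[(S1)] The life starts with a creation and has at most $K$ publications. Each step is idle or satisfies the step formula, with probes read as annotated. Immutability is respected in the life and in the profiles.
\item[(S2)] The centre refers only to neighbours. In each profile, one partner refers to the other at some time. Such references are well typed and occur only after their target has been created.
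\item[(S3)] The annotations are correct when probes range over the neighbours created so far, each with its latest record.
\item[(S4)] Only finitely many neighbours are created before any given step.
\end{enumerate}
The life and the profiles generate a partial order, the \emph{star order}, on the steps of $x$ and the publications of its neighbours. Each element has finitely many predecessors. Publications of different neighbours are comparable only if a step of $x$ lies between them. The \emph{history} of a neighbour $y$ is its profile restricted to the publications of $x$ and $y$, of which only the records are kept. It has length at most $2K$.

A \emph{system} is a countable simple graph with a star at each vertex, such that the neighbours in the star are those in the graph and both ends of each edge give it the same history. We identify each publication in a profile with the corresponding step of its owner. We write $\preceq$ for the reflexive and transitive closure of the union of the star orders. Every $K$-run determines a system, and the converse holds under a condition on $\preceq$.

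\begin{lemma}\label{lem:glue}
Suppose that $\preceq$ is antisymmetric and that each step has finitely many steps below it. Then the steps can be arranged in a sequence compatible with $\preceq$, and every such sequence is a $K$-run that determines the given system.
\end{lemma}

\begin{proof}
Enumerate the steps arbitrarily. For each in turn, output in a compatible order all steps $\preceq$ it that have not yet been output. This gives a sequence as required. Consider a step of $x$ in any compatible sequence. By (S2), all instances linked to $x$ are neighbours of $x$, and the targets of its references exist. Each neighbour shows the record prescribed by its profile. By (S3) the probes have their annotated values, and by (S1) the step is legal. \qed
\end{proof}

We will use the \emph{amalgamation} property of partial orders: if two partial orders agree on their common elements, then their union generates a partial order that restricts to each of them.

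\begin{lemma}\label{lem:tree}
If the graph of a system is a forest, then $\preceq$ is antisymmetric and restricts to the star order on each star. Moreover, let $x_0,\dots,x_k$ be a simple path, let $e$ lie in the star of $x_0$ and $e'$ in that of $x_k$, and let $e\succeq e'$. Then there are publications $p_i$ in the histories of the edges $x_{i-1}x_i$ with $e\succeq p_1\succeq\dots\succeq p_k\succeq e'$.
\end{lemma}

\begin{proof}
Removing an edge splits the stars of a tree into two families. Their common elements are exactly the publications in the history of that edge, which both sides order in the same linear way. For finite trees, the first claim follows by induction and amalgamation. It extends to all forests because a chain of comparisons uses finitely many stars. A chain from $e$ down to $e'$ must meet the history of $x_0x_1$ in some $p_1$. Repeating this argument from $p_1$ gives the second claim. \qed
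\end{proof}

This proof uses only the orders. It remains valid if some neighbours are erased or have no star of their own.

Finally, we need a measure that decreases along the paths of a run. Let $\tme(p)$ be the index of step $p$ in the run. For an edge directed from $u$ to $x$ and a publication $p$ in its history, the \emph{weight} $w(u,x,p)$ is $2\,\tme(p)+1$ if $p$ is a step of $x$, and $2\,\tme(p)$ otherwise.

\begin{lemma}\label{lem:weight}
Let $y\neq u$ be a neighbour of $x$, and let $p'$ be a publication in the history of $xy$ with $\tme(p')\leq\tme(p)$. Then $w(x,y,p')<w(u,x,p)$. The same holds with $-\tme$ in place of $\tme$ throughout.
\end{lemma}

\begin{proof}
This is clear if $p'\neq p$. If $p'=p$, then $p$ lies in both histories and so is a step of $x$. The weight then drops by one. \qed
\end{proof}

\section{Lifecycle Properties of Toggle-Bounded Models}

We show that a counterexample can be assembled from finitely many ultimately periodic stars. The difficulty is to ensure that the assembled system is a run: no step may depend on infinitely many others. Below, ``exponential'' refers to the size of the model and the property, plus $K$.

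A \emph{tile} is a finite description of an infinite star. It consists of a finite star, the \emph{stem}, followed by a nonempty cycle of non-publishing steps, the \emph{loop}, which is repeated forever. The neighbours of the stem do not publish during the loop. A step of the loop may carry \emph{transient} neighbours, each given by a sequence of records and a number $j$. At every repetition, a fresh neighbour publishes the first $j$ records just before that step and the others just after it.

From the second repetition on, each step of the loop always sees the same set of records. Hence we can check in polynomial time that a tile describes a star and that its life satisfies a given LTL formula. Data values matter only through their order relative to each other and to the constants.

\begin{lemma}\label{lem:tile}
Let $x$ be an instance of a complete $K$-run whose life satisfies an LTL formula $\chi$, and optionally let $u$ be a neighbour of $x$. There is a tile of exponential size whose life satisfies $\chi$, such that:
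\begin{enumerate}
\item[(a)] each of its neighbours is a copy of a neighbour of $x$, with the same history;
\item[(b)] $u$ has exactly one copy, which lies in the stem;
\item[(c)] if a publication $p'$ is below a publication $p$ of $x$ or $u$ in the tile, then $\tme(p')\leq\tme(p)$ in the run.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an accepting run, on the life of $x$, of a B\"uchi automaton for $\chi$ with exponentially many states \cite{VW}. A \emph{control} consists of an automaton state and values for the private attributes. The \emph{kind} of a step consists of its annotation and of the controls before and after it.

Choose a step of $x$, at time $T$, that ends in an accepting control occurring infinitely often. Choose it later than all publications of $x$, of $u$, and of the instances to which $x$ ever refers, and so late that every kind occurring after $T$ occurs infinitely often. These kinds contain a simple cycle through the chosen control, which we take as the loop.

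For the stem, take the steps of $x$ up to $T$, and repeatedly cut out blocks of non-publishing steps that begin and end in the same control. Exponentially many steps remain. Keep $u$, the instances to which $x$ ever refers, and one witness for each true probe of a remaining step. The publications of a kept neighbour before $T$ keep their places relative to the remaining steps. Its later publications are moved to the end of the stem. No history changes, because $x$ does not publish after $T$.

Next consider a probe that is true in a kind $\kappa$ of the loop. If some neighbour witnesses it with its last record, keep that neighbour in the stem in the same way. Otherwise each neighbour witnesses it at only finitely many steps of kind $\kappa$, so some witness was created after $T$. Use that witness as a transient neighbour, with $j$ the number of its publications before a step of kind $\kappa$ at which it is a witness.

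All true probes now have witnesses, and it remains to check the false ones. At a step of the stem, each neighbour shows the record it showed in the run. At a loop step of kind $\kappa$, a neighbour shows either a record that it showed at a step of kind $\kappa$ after $T$, or its last record. The second case is an instance of the first, since $\kappa$ occurs infinitely often. As the record of $x$ is constant after $T$, no false probe acquires a witness. Claim (c) holds because everything below $p$ lies before $T$, where no order has been changed. \qed
\end{proof}

\begin{theorem}\label{thm:ltl}
Given a one-hop model $\G$, a number $K$ in unary and a lifecycle property $\Phi$, deciding whether $\Phi$ holds in all complete $K$-runs of $\G$ is \textsc{coNExpTime}-complete. Hardness holds already for unreachability of a milestone in $2$-toggle-bounded models with an acyclic schema and no data attributes.
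\end{theorem}

\begin{proof}
To find a counterexample, we first guess truth values for the statements $\forall x.\varphi$ in $\Phi$ that make $\Phi$ false. We must then decide, for certain LTL formulae $\varphi,\varphi_1,\dots,\varphi_m$, whether some complete $K$-run has all its lives satisfying $\varphi$ and, for each $j$, some life satisfying $\varphi_j$. Adding $\mathit{true}$ to the list, we may assume $m\geq1$.

\medskip\noindent\emph{Certificates.}
A \emph{position} is a pair $(\theta,p)$. Here $\theta$ is the history of a directed edge, up to order automorphisms of $\mathbb{Q}$ that fix the constants, and $p$, the \emph{pointer}, is one of its publications. There are exponentially many positions.

A tile \emph{for} $(\theta,p)$ has a distinguished stem neighbour, the \emph{entry}, whose history is $\theta$ when directed towards the centre. Every other neighbour receives a position $(\theta',p')$, where $\theta'$ is its history directed away from the centre.
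\begin{itemize}
\item If some publication of $\theta'$ is $\leq p$ in the star order, then $p'$ is the last such publication, and we say that the neighbour \emph{inherits}.
\item Otherwise $p'$ is the last publication of $\theta'$, and the neighbour \emph{restarts}.
\end{itemize}
All repetitions of a transient neighbour receive the same position. A \emph{root tile} has no entry, and all its neighbours restart.

A \emph{certificate} consists of a linearly ordered set $W$ of positions, a tile satisfying $\varphi$ for each position in $W$, and a root tile satisfying $\varphi\wedge\varphi_j$ for each $j$. All positions received by neighbours must lie in $W$, and an inherited position must be smaller than the position of its tile. Certificates with tiles of exponential size can be guessed and checked in exponential time. We show that one exists iff the required run exists.

\medskip\noindent\emph{From a run to a certificate.}
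Let $W$ be the set of positions realized in the run. For each of them, choose a realization $(u,x,p)$ of least weight, and apply Lemma~\ref{lem:tile} to $x$ and $u$. Order $W$ by these least weights, breaking ties arbitrarily. By Lemmas~\ref{lem:tile} and~\ref{lem:weight}, an inherited position has a realization of smaller weight. Root tiles come from Lemma~\ref{lem:tile} without $u$.

\medskip\noindent\emph{From a certificate to a run.}
Start from the stars of the root tiles. At each neighbour that has no star yet, attach a fresh copy of the star of the tile for its position, with the parent as entry. An automorphism of $\mathbb{Q}$ makes the two histories equal. In the limit we obtain a system on a forest. We claim:
\begin{quote}
$(*)$ If $p_1\succeq\dots\succeq p_k$ lie in the histories of $k$ consecutive edges leading away from a root, then $k\leq2|W|$.
\end{quote}
Inherited positions decrease, so if $k>|W|$, some edge $i\leq|W|+1$ restarts. Then $p_i$ is at most the pointer of edge $i$. By Lemma~\ref{lem:tree}, $p_{i+1}\leq p_i$ in the star between the two edges. Hence edge $i+1$ inherits, and $p_{i+1}$ is at most its pointer. By induction all later edges inherit. The edges $i,\dots,k$ therefore have distinct positions, which proves $(*)$.

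Let $e$ be a step of a vertex $x$, and let $U$ be the set of vertices that have a step $\preceq e$. For $y\in U$, take the path $x=x_0,\dots,x_k=y$ and the publications $p_i$ of Lemma~\ref{lem:tree}. The path first moves towards the root and then away from it, so by $(*)$ its length is at most the depth of $x$ plus $2|W|$. Each inner vertex $x_i$ lies in $U$: either $p_i$ or $p_{i+1}$ is a step of $x_i$, or they belong to different neighbours and a step of $x_i$ lies between them. Thus $U$ is a subtree of finite radius.

The elements of the star of $y$ that are $\preceq e$ are at most the last publication in the history of $x_{k-1}x_k$, or at most $e$ if $y=x$. So there are finitely many of them. They include the creation of each neighbour of $y$ in $U$. Hence $U$ is locally finite, and therefore finite, and $e$ has finitely many steps below it. Lemmas~\ref{lem:tree} and~\ref{lem:glue} give the required run.

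\medskip\noindent\emph{Hardness.}
Tiling the $2^n\times2^n$ square with a prescribed corner tile is \textsc{NExpTime}-complete \cite{Pap}. A cell refers to a board and holds a tile and $2n$ address bits. Cells are created while their board is open and never change. After closing, which is its second publication, a board runs a private counter through all addresses. At $(i,j)$ it requires that some cell have this address, that all such cells carry the same tile, and that this tile match those of all cells at $(i+1,j)$ and $(i,j+1)$. At $(0,0)$ it also checks the corner tile. These are local formulae of polynomial size. A private milestone at the end of the count is reachable iff a tiling exists. \qed
\end{proof}

The hypothesis of toggle-boundedness can itself be verified.

\begin{corollary}
Given a one-hop model and $K$ in unary, whether the model is $K$-toggle-bounded is decidable in \textsc{coNExpTime}.
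\end{corollary}

\begin{proof}
A shortest run that is not a $K$-run is a $(K+1)$-run, and idle steps extend it to a complete one. It therefore suffices to verify, over $(K+1)$-runs, the lifecycle property that no instance publishes $K+1$ times. \qed
\end{proof}

\section{Soundness of Toggle-Bounded Models}

Soundness raises two new difficulties. First, a doomed instance lives in a \emph{finite} snapshot, which may need cycles, as in a circular wait. An infinite tree is not a counterexample. Second, being doomed quantifies over all continuations, and unfolding a snapshot can add continuations, because two copies of an instance may make different choices. We deal with the second difficulty by exhausting the publications of all instances present. We deal with the first by unfolding these instances into a tree with short causal chains, which can be folded into a small graph.

A model has \emph{immutable cycles} if every reference attribute on a directed cycle of its schema is immutable. It is \emph{data-separated} if no probe compares a data attribute of $y$ with one of $\self$ or $\self'$. All acyclic schemas, such as that of Example~\ref{ex}, have immutable cycles. So do lists and recursive sub-cases whose links are set at creation.

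\begin{theorem}\label{thm:sound}
Given a data-separated one-hop model $\G$ with immutable cycles, a number $K$ and a condition $\beta$, it is decidable whether $\G$ is sound for $\beta$ and $K$.
\end{theorem}

In this section, runs are finite $K$-runs, stars are finite, and \emph{bounded} means bounded by a number computable from $\G$ and $K$.

We may assume that there are no data attributes. Replace those of each instance by public Boolean attributes encoding their order type, relative to each other and to the constants, and add a public bit that flips whenever a value changes. The new step formula is a disjunction over the joint order types of old and new values. By density, any such joint type can be realized from any old values of the right type. So the runs of the two models correspond step by step. There are now finitely many histories.

We use three remarks on stars.
\begin{enumerate}
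\item[(R1)] Call a neighbour \emph{incoming} if it refers to the centre at some time. The centre never refers to an incoming neighbour. Otherwise both attributes would lie on a cycle and be immutable, and each instance would be created after the other. A neighbour to which the centre refers shares its profile with no other neighbour.
\item[(R2)] Duplicating an incoming neighbour, or deleting one of two neighbours with the same profile, yields a star.
\item[(R3)] Cutting out a block of non-publishing steps that begins and ends in the same state yields a star with the same histories and final state. When no such block is left, the life has bounded length, and boundedly many profiles are possible.
\end{enumerate}

\subsection{Branches and traps}

A \emph{branch} is a finite rooted tree of stars that agree on histories, in which the root has one further neighbour without a star, the \emph{port}. The history of the branch is the history of its port. Let $H$ be the set of histories of branches.

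\begin{lemma}\label{lem:branch}
For every edge $xy$ of a run, some branch has the history of this edge, with the port in the role of $x$.
\end{lemma}

\begin{proof}
Let $p$ be the last publication in the history. We use induction on $w(x,y,p)$, over all prefixes of the run. Cut the run after $p$, and take the star of $y$ in this prefix as the root. By Lemma~\ref{lem:weight}, the induction hypothesis applies in this prefix to each edge $yz$ with $z\neq x$. Attach the resulting branches. \qed
\end{proof}

A star $\sigma'$ \emph{extends} a star $\sigma$ if the life and the profiles of $\sigma$ are prefixes of those in $\sigma'$, and all added neighbours are created after the last step of $\sigma$. A branch is extended by extending each of its stars, consistently on histories, and attaching a branch at each added neighbour. Let $\Fut(B)$ be the set of histories of the extensions of a branch $B$.

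Suppose that branches hang from some neighbours of a star. An extension of the star is \emph{admissible} if the root of each such branch $C$ ends with a history in $\Fut(C)$, and each added neighbour has a history in $H$. Thus $\Fut(B)$ consists of the port histories of the admissible extensions of the root of $B$.

These notions are effective. The set $H$ is the least set containing the port history of every star whose other neighbours have histories in the set. By (R2) and (R3), only stars of bounded size need to be inspected. Applying (R2) and (R3) to added neighbours and added steps likewise bounds the search for admissible extensions with prescribed histories of the old neighbours and a prescribed final state. So $\Fut(B)$ is computable by recursion on $B$.

A \emph{cored run} is a run with a set $S$ of instances, the \emph{core}, and a marked instance $x\in S$, such that each connected component outside $S$ is a tree joined to $S$ by exactly one edge. Each such component is a branch with its port in $S$. An \emph{exit} at $y\in S$ is an admissible extension of the star of $y$ in which no core neighbour publishes again, and in which
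\begin{itemize}
\item $y$ publishes again, or
\item $y=x$ and the final state satisfies $\beta$.
\end{itemize}
A \emph{trap} is a cored run without exits. By the previous paragraph, we can decide whether a given cored run is a trap.

\begin{lemma}\label{lem:trap}
$\G$ is unsound iff it has a trap.
\end{lemma}

\begin{proof}
($\Rightarrow$) Take a run in which $x$ is doomed, and let $S$ contain all its instances. Suppose that there is an exit at $y$. Extend the star of $y$ and its branches accordingly, and attach branches at the added neighbours. Append the new publications of $y$ to its profiles in the stars of its core neighbours. The result is a system.

In every profile the old steps precede the new ones. In old stars this holds by the definition of extension. In the star of an added vertex, the only old elements are publications of its parent, and these precede its creation. So no new step is below an old one, and the order among old steps is unchanged. The order among new steps is generated by the stars of $y$ and its branches, and is antisymmetric by Lemma~\ref{lem:tree}. By Lemma~\ref{lem:glue}, the new steps can be scheduled as a continuation of the run.

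We obtain a cored run with the same core, in which $x$ is still doomed. In particular $x$ does not satisfy $\beta$, so $y$ has published again. This can happen at most $K|S|$ times, after which we have a trap.

($\Leftarrow$) Let $\rho$ be a trap. We show that its marked instance $x$ is doomed. Suppose that a continuation $\pi$ leads $x$ to $\beta$.

We first arrange that every new neighbour of an instance of $\rho$ is created after $\rho$. Take two copies $(z,0)$ and $(z,1)$ of each instance $z$ of $\rho\pi$. Where $z$ refers to $z'$, let $(z,i)$ refer to $(z',i)$ if $z$ and $z'$ are neighbours in $\rho$, and to $(z',1-i)$ otherwise. Execute $\rho$ on the copies $0$, then $\rho$ on the copies $1$, and then each step of $\pi$ on both copies in turn. Each copy of $z$ has exactly one neighbour for each neighbour of $z$, and the two copies of $z$ are not neighbours. All probes therefore keep their values. Identifying $z$ with $(z,0)$, we obtain a continuation of $\rho$ as desired.

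Stop this continuation at the first moment when some core instance $y$ has published again, or when $y=x$ satisfies $\beta$. The stars of the instances of $\rho$ at this moment extend their stars in $\rho$. For each branch at $y$, take the extended stars of its vertices, and attach at their added neighbours the branches given by Lemma~\ref{lem:branch}. This is an extension of that branch. By the same lemma, the added neighbours of $y$ have histories in $H$. No core neighbour of $y$ has published again. So the star of $y$ is an exit, a contradiction. \qed
\end{proof}

\subsection{Small traps}

\begin{lemma}\label{lem:small}
If $\G$ has a trap, it has one with a bounded number of steps.
\end{lemma}

\begin{proof}
Apply (R3) exhaustively to all lives of a trap. What can be appended to a star depends only on its final state and its histories, so we still have a trap. Lives are now bounded in length, and profiles in number. We shrink the core in two steps, and then the branches.

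\medskip\noindent\emph{Unfolding the core.}
Here a position is a triple $(\theta,p,d)$, where $\theta$ is the history of a directed edge inside the core, the pointer $p$ is one of its publications, and $d\in\{\downarrow,\uparrow\}$. The set $W$ of positions has bounded size. For each position choose a realization $(u,y,p)$ inside the core of least weight, computing weights from $\tme$ if $d={\downarrow}$ and from $-\tme$ if $d={\uparrow}$.

We build a possibly infinite tree $T$ of copies of core instances, ignoring branches for now. The root is a copy of $x$, with one child for each profile of a core neighbour of $x$. These children receive their history, its last publication and the direction $\downarrow$ as their position.

A vertex with position $(\theta,p,d)$ and chosen realization $(u,y,p)$ is a copy of $y$. Its parent takes the role of $u$, and it has one child for each other profile of a core neighbour of $y$. A child with history $\theta'$ \emph{inherits} the direction $d$ in two cases.
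\begin{itemize}
\item If $d={\downarrow}$ and some publication of $\theta'$ is $\leq p$ in the star order, its pointer is the last such publication.
\item If $d={\uparrow}$ and some publication of $\theta'$ is $\geq p$ in the star order, its pointer is the first such publication.
\end{itemize}
Otherwise the child \emph{restarts} with the opposite direction. Its pointer is then the last publication of $\theta'$ if the new direction is $\downarrow$, and the first if it is $\uparrow$.

By Lemma~\ref{lem:weight}, inheriting decreases the least weight. So along a path leading away from the root, restarts are at most $|W|$ edges apart, and their directions alternate. Consider publications $p_1,\dots,p_k$ on consecutive edges of such a path that form a $\preceq$-descending or a $\preceq$-ascending sequence. If $k>2|W|$, one of the first $2|W|+1$ edges restarts in the matching direction. As in the proof of $(*)$, all later edges inherit. Hence $k\leq3|W|$.

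The path between two vertices of $T$ consists of two paths leading away from their closest common ancestor. By Lemma~\ref{lem:tree}, the owners of two comparable steps are therefore at distance at most $6|W|$. Degrees and lives are bounded. So the number of steps strictly below a given step, which we call its \emph{stamp}, is bounded. Stamps increase strictly along $\prec$. In particular, they determine the interleaving in every profile of $T$.

\medskip\noindent\emph{Folding the core.}
Number the vertices of $T$ with boundedly many numbers, so that distinct vertices at distance at most two get different numbers. The \emph{colour} of a vertex consists of this number, its position (or the mark ``root''), and the stamps of its steps. Its \emph{code} consists of its colour and its life, in which each reference to a vertex of $T$ is replaced by the code of that vertex.

This recursion has bounded depth. A reference on a cycle of the schema is set at creation, so it leads to a vertex whose creation has a smaller stamp. Any other reference leaves a strongly connected component of the schema. Hence there are boundedly many codes.

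The codes form the new core, and the code of the root is marked. Each code has the life written in it, and two codes are neighbours if one refers to the other. By (R1), every edge of $T$ has exactly one referring end. So the new edges are exactly the images of the edges of $T$. The code of the target is a proper part of the code of the source, so no loops or opposite references arise.

Distinct neighbours of a vertex of $T$ have distinct codes. Hence the codes of the two ends of an edge determine which references point to the partner. Through the stamps, they also determine both interleavings. All edges of $T$ with the same image thus carry the same two profiles, which we assign to the image.

All vertices with a given code $c$ are copies of the same core instance $y$, and their neighbours in $T$ have exactly the profiles of the core neighbours of $y$. Attach fresh copies of the branches of $y$ to $c$. The star of $c$ then arises from that of $y$ by applying (R2) to incoming core neighbours, and so is indeed a star. In an exit, these neighbours do not publish, and by (R1) the centre does not refer to them. They matter only through the set of their records. An exit at $c$ would therefore give an exit at $y$.

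It remains to check that the new system is a run. The lives and the profiles inside the core generate a partial order, because they increase stamps. A branch, together with the profile of its root in the star of its port, generates a partial order by Lemma~\ref{lem:tree} and amalgamation. This order meets the rest of the system only in the life of the port, which is a chain. By amalgamation, $\preceq$ is antisymmetric, and Lemma~\ref{lem:glue} applies. We have a trap with a bounded core.

\medskip\noindent\emph{Shrinking the branches.}
Apply the following operations as long as possible, to branches and to their sub-branches.
\begin{itemize}
\item If two branches hang from the same vertex and have the same profile there and the same set $\Fut$, delete one. Every admissible extension after the deletion gives one before it, in which the deleted neighbour imitates its twin; this uses (R1) and (R2). So the sets $\Fut$ of the enclosing branches can only shrink, and no exit appears.
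\item If a branch has a proper sub-branch with the same history and the same set $\Fut$, replace it by that sub-branch. No admissible extension elsewhere changes.
\end{itemize}
Both operations remove vertices, and both leave a run by the amalgamation argument above. There are boundedly many profiles, histories and sets of histories. So in the end, boundedly many branches hang from each vertex, and they have bounded depth. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sound}]
Enumerate, up to renaming of identifiers, all cored runs within the bound of Lemma~\ref{lem:small}, and test each for exits. By Lemma~\ref{lem:trap}, the model is sound iff none of them is a trap. \qed
\end{proof}

\section{Discussion and related work}

Our results give a modeling guideline that complements the one in \cite{SMTD}. Instead of fixing the number of instances, the modeler keeps repeatable work in private stages, lets sentries read only directly related instances, and limits how often a record is revised. Information that must travel further is relayed through public milestones. Theorem~\ref{thm:ltl}, and under its additional hypotheses Theorem~\ref{thm:sound}, then give exact verdicts for the model with unboundedly many instances.

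Decidability under state-boundedness \cite{DCDS,BLP,SMTD,CDMP} covers arbitrary first-order sentries and richer logics than ours, but does not apply to Example~\ref{ex}. Several approaches go beyond it. Calvanese et al.\ \cite{CMET} admit unboundedly many instances under cardinality bounds and restrictions on navigation and sharing. Hierarchical artifact systems \cite{DLV} have unbounded relations that are accessed by inserting and retrieving tuples. Recency-bounded systems \cite{AAAMR} act only on the most recent values. The decidable classes of \cite{CGGMR} concern safety under existential guards. Soundness for individual objects is decidable for object-centric workflow nets \cite{LMR}, in which objects hold no references to each other. It is undecidable for Petri nets with tuples of identifiers \cite{WRMP}; our notion corresponds to the weak termination part of their identifier soundness. These formalisms are incomparable with ours. We know of no earlier decidability result for liveness or soundness that allows universal sentries over unbounded many-to-many relationships.

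Bounding a resource per process is familiar from other settings. Examples are context switches per thread \cite{ABQ} and state changes in freezing automata networks on a given graph \cite{GMRT}. The closest such work concerns phase-bounded broadcast networks on arbitrary graphs \cite{GSS}, where coverability is decidable for two phases and undecidable for a larger constant. Our results hold for every $K$.

Several ingredients of the proofs adapt known ideas. Lifting executions to covering graphs goes back to Angluin \cite{Angluin}, and letting a process imitate another is standard in parameterized verification \cite{EK}. The restarting pointers resemble the breakpoint construction \cite{MH}. Folding a tree with bounded chains into a finite structure follows Boja\'nczyk's approach to finite models of two-way automata \cite{Boj}. The reduction of soundness to traps is, to our knowledge, new.

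The results have limits. We do not treat B-steps that cascade through several instances, as full GSM allows, nor a prescribed nonempty initial snapshot. Creation is a step of the new instance, so a parent permits the creation of children but does not control their number. We do not cover the whole first-order $\mu$-calculus of \cite{SMTD}. We leave open the exact complexity of soundness, and whether it remains decidable when references on cycles of the schema can change.

\end{document}
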